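# The Best Parametrization of an Analytic Model and the Nonlinear Core of an Analytic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based adaptive observers estimate the linear parameters of a model by a linear algorithm and search for the rest. Tyukin, Steur, Nijmeijer and van Leeuwen asked whether a model has a best splitting of this kind. We prove that every model that is real-analytic in its parameters has one, locally outside a proper analytic subset. It has the fewest nonlinear parameters among all parametrizations with Lipschitz regressors. Moreover, the nonlinear parameters of any other parametrization determine its own, almost everywhere and up to countably many values. For analytic plants in observer form that have order at least two and depend on an input, no smooth observer-form realization of higher order does better. The same construction immerses every analytic control system, near almost every state, in a cascade of a canonical smallest nonlinear subsystem and a linear subsystem scheduled by it. The Fliess–Kupka criterion is the case in which the nonlinear subsystem is absent.

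## 1. Introduction

Classical adaptive observers require the unknown parameters to enter linearly [2], [3]. When they do not, one can divide them into a linear part $\theta$ and a nonlinear part $\lambda$, and search only over $\lambda$. This is the design of Tyukin, Steur, Nijmeijer and van Leeuwen [1]. The same division underlies variable projection [4] and marginalized particle filters [5]. In these methods, as in banks of observers [6], the dimension of the searched variable is a main source of cost.

The division is not unique. Physical parameters can be recombined, and a nonlinear parameter can sometimes be exchanged for many linear ones. The authors of [1] prefer parametrizations in which $\lambda$ has the smallest dimension, and they close by asking whether a physical model has a best parametrization. The difficulty is that different eliminations might be incompatible: making one combination of parameters linear might prevent us from doing the same with another.

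Earlier structural results mostly concern complete linearization. Krener and Isidori [7], Marino and Tomei [3] and Jouan [8] treat linearization up to output injection. Fliess and Kupka [9] showed that a system can be immersed in a state-affine one exactly when its observation space is finite-dimensional. Marino [10] found the largest subsystem that can be linearized by feedback and a change of coordinates, where the dimension of the state stays fixed. Other reductions lead to regressions that involve derivatives of the data [11], or that may remain nonlinear in the unknowns [12]. We know of no result that identifies the irreducibly nonlinear part when arbitrarily many linear variables may be added.

We identify this part for analytic models, and prove three results.

1. Outside a proper analytic subset, all eliminations are compatible. They lead locally to one best parametrization, which is minimal among all parametrizations with Lipschitz regressors (Theorem 2).
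2. For an analytic plant in observer form, this parametrization is minimal among smooth observer-form realizations of the same order. If the plant has order at least two and depends on an input, it is minimal among those of every order (Theorem 3).
3. Near almost every state, an analytic control system has a canonical smallest *nonlinear core*. Given the state of the core, the rest of the system is linear after an immersion (Theorem 4).

Here "best" refers to what has to be searched for. We do not rank observers by their convergence times.

The main tool is Gabber's theorem on characteristic varieties [13]. Fernando [14] used it to show that the elements of a Lie algebra that act locally finitely on a module form a subalgebra, and our first step adapts that idea. Antonelli and Le Donne [15] proved a related finiteness theorem for functions on Lie groups. Smith [16] studied the successive foliations defined by linear spans of characteristic varieties, and our recursion is of that kind. The dimension count in Lemma 2 follows a method used by Sontag [17].

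Sections 2 and 3 fix the notation and state the problem. Section 4 presents the results and Section 5 proves the central one. Consequences, examples and conclusions follow in Sections 6–8. The remaining proofs are in the Appendix.

## 2. Notation

- $\Omega\subset\mathbb R^N$ is open and connected. "Analytic" means real-analytic.
- "Null" and "almost every" refer to Lebesgue measure. A non-null set need not be measurable. Hausdorff dimension is written $\dim_H$.
- For a connected open $U\subset\Omega$, $K(U)$ is the field of quotients of analytic functions on $U$. We put $K=K(\Omega)$ and regard it as a subfield of $K(U)$.
- An element of $K^N$ is identified with a vector field, and thus with a first-order differential operator.
- Operators act on families of functions componentwise.
- $\sqrt J$ is the radical of an ideal $J$.

## 3. Preliminaries and problem formulation

### 3.1 Characteristic ideals

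Let $k\subset K(U)$ be a field closed under partial differentiation. A $k$-subspace $\mathcal F\subset k^N$ is *involutive* if it is closed under Lie brackets. The fields $X_1,\dots,X_r$ of its reduced row echelon basis then commute, because their brackets belong to $\mathcal F$ and vanish in the pivot positions.

The operators $\sum c_\alpha X^\alpha$, $c_\alpha\in k$, form a ring $R(\mathcal F)$ filtered by order. Its associated graded ring is the polynomial ring $\operatorname{Sym}\mathcal F$ in $r$ variables over $k$, whose part of degree one is $\mathcal F$. Commutators of operators induce a Poisson bracket on $\operatorname{Sym}\mathcal F$, which on $\mathcal F$ is the Lie bracket. The following result therefore applies to $R(\mathcal F)$.

**Theorem 1** (Gabber [13, Theorem I], for the module $R/I$). *Let $R$ be a positively filtered ring whose associated graded ring is a commutative Noetherian $\mathbb Q$-algebra. Let $I$ be a left ideal, and let $J$ be the ideal generated by the principal symbols of its elements. Then $\sqrt J$ is closed under the Poisson bracket.*

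### 3.2 Models and systems under consideration

An *analytic model* is a function $f:\mathcal V\times\Omega\to\mathbb R$, not identically zero, such that every $f_v=f(v,\cdot)$ is analytic. The vector $a\in\Omega$ holds the physical parameters. The set $\mathcal V$ is arbitrary; its elements may be times, values of measured signals, or whole experiments. We also regard $f$ as an element of $K^{\mathcal V}$.

**Definition 1.** A *parametrization* of $f$ on $S\subset\Omega$, with $p$ nonlinear and $m$ linear parameters, is a representation

$$f(v,a)=\sum_{j=1}^m\varphi_j(v,\lambda(a))\,\theta_j(a),\qquad v\in\mathcal V,\ a\in S. \tag{1}$$

The maps $\lambda:S\to\Lambda\subset\mathbb R^p$ and $\theta:S\to\mathbb R^m$ are arbitrary, and each $\varphi_j(v,\cdot)$ is locally Lipschitz on $\Lambda$. The *regressor space* is $W(\lambda)=\operatorname{span}_j\varphi_j(\cdot,\lambda)\subset\mathbb R^{\mathcal V}$.

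Lipschitz dependence on $\lambda$ is also assumed in [1]. A term with no unknown linear coefficient counts here as a regressor with $\theta_j=1$.

Our first application is to plants in observer form:

$$\dot x=A_0x+F(y,u,a),\qquad y=x_1,\qquad A_0=\begin{pmatrix}0&I_{n-1}\\0&0\end{pmatrix}. \tag{2}$$

Here $F$ is analytic on $\mathcal D\times\Omega$, and $\mathcal D=\mathcal D_y\times\mathcal D_u$ is open and connected. The vector $u$ contains all known exogenous signals. The associated model is $f((i,y,u),a)=F_i(y,u,a)$.

A *realization* of (2) on $S$ is a family of systems

$$\dot{\tilde x}=\tilde A(a)\tilde x+\Psi(y,u,\lambda(a))\theta(a),\qquad y=\tilde C(a)^T\tilde x,\qquad \tilde x\in\mathbb R^{\tilde n}, \tag{3}$$

such that, for each $a\in S$, every smooth input–output trajectory of (2) is also one of (3). We require $\Psi$ to be $C^\infty$ in $(y,u)$ and locally Lipschitz in $\lambda\in\Lambda\subset\mathbb R^p$. The dependence of $\tilde A,\tilde C,\lambda,\theta$ on $a$ is unrestricted. This is the general class of [1], with smooth nonlinearities, no disturbance, and time entering through $u$.

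Our second application is to general systems

$$\dot x=G_v(x),\qquad y=h_v(x),\qquad x\in\Omega. \tag{4}$$

The input $v$ is piecewise constant. The fields $G_v$ and the output maps $h_v$ are analytic, and the latter are not all zero. Unknown parameters are included as constant states. We compare (4) with *cascades*

$$\dot\eta=b(\eta,v),\qquad \dot\zeta=A(\eta,v)\zeta,\qquad y=C(\eta,v)\zeta, \tag{5}$$

where $\eta$ ranges over an open subset of $\mathbb R^p$, $\zeta\in\mathbb R^m$, and $b,A,C$ are locally Lipschitz in $\eta$.

An *experiment* applies values $v_1,\dots,v_k$ for times $t_1,\dots,t_k\ge0$ and then reads the output under a value $v$. A cascade *reproduces* (4) on $S$ if each $x\in S$ has an assigned initial state $(\eta(x),\zeta(x))$ with the following property: for every list of input values, the two readings agree for all sufficiently small $t_i$.

### 3.3 Problem formulation

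A smallest value of $p$ exists trivially. We ask whether there is one set of nonlinear parameters that every parametrization has to contain, and that is sufficient by itself.

**Definition 2.** A map $\lambda$ on $S$ *determines* a map $\lambda^*$ if, after a null set is removed from $S$, the map $\lambda^*$ takes at most countably many values on each level set of $\lambda$.

Some discrete ambiguity must be allowed, since one can add together the regressor spaces of several parameter values. We seek a parametrization whose $\lambda^*$ is determined by the $\lambda$ of every other one. We pose the same problem for (3), and for $\eta$ in (5).

## 4. Main results

### 4.1 The best parametrization

**Definition 3.** A vector field $X\in K^N$ is a *linear direction* of $f$ if $f,Xf,X^2f,\dots$ are linearly dependent over $K$. The set of linear directions is denoted by $\mathcal L$.

Along an integral curve of a linear direction, away from poles, all $f_v$ solve one linear differential equation. The model therefore stays in a finite-dimensional space along that curve. It is not evident from the definition that a sum or a bracket of linear directions is linear.

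For an involutive $\mathcal F$, let $J(\mathcal F)\subset\operatorname{Sym}\mathcal F$ be generated by the principal symbols of the operators $P\in R(\mathcal F)$ with $Pf=0$. Define

$$\mathcal F_0=K^N,\qquad \mathcal F_{i+1}=\mathcal F_i\cap\sqrt{J(\mathcal F_i)}. \tag{6}$$

**Theorem 2.** *Let $f$ be an analytic model.*

*(i) The set $\mathcal L$ is an involutive subspace and equals $\mathcal F_N$. The space $R(\mathcal L)f$ is finite-dimensional. Put*

$$p^*=N-\dim_K\mathcal L,\qquad m^*=\dim_K R(\mathcal L)f.$$

*(ii) There are $v_1,\dots,v_{m^*}\in\mathcal V$ and functions $c_j(v,\cdot)\in K$, annihilated by $\mathcal L$, such that*

$$f(v,a)=\sum_{j=1}^{m^*}c_j(v,a)\,f(v_j,a). \tag{7}$$

*They are rational expressions in the components of $f$ and their partial derivatives. One can choose $p^*$ of them, forming a map $\lambda^*$, and an analytic $\delta\not\equiv0$ with the following property. On $\Omega_0=\{\delta\ne0\}$ the map $\lambda^*$ is an analytic submersion, and each point of $\Omega_0$ has a neighborhood on which*

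$$c_j(v,a)=\varphi_j^*(v,\lambda^*(a))\quad\text{for all }j,v,$$

*with $\varphi_j^*(v,\cdot)$ analytic. Thus (7) is locally a parametrization with $p^*$ nonlinear and $m^*$ linear parameters.*

*(iii) For every parametrization (1) on a non-null set $S$, the map $\lambda$ determines $\lambda^*$, and $p\ge p^*$. If $p=p^*$, then $m\ge m^*$ and*

$$W^*(a):=\operatorname{span}_jc_j(\cdot,a)\subset W(\lambda(a))\quad\text{for almost every }a\in S. \tag{8}$$

*(iv) If a $C^1$ map $\lambda$ on an open set $S$ determines $\lambda^*$, then $\lambda^*$ is locally a function of $\lambda$ on an open dense subset of $S$.*

By (8), a parametrization with $p=p^*$ and $m=m^*$ has the regressor spaces $W^*(a)$ almost everywhere. In this sense the best parametrization is unique. Once $\mathcal L$ is known, it is found by differentiation and one matrix inversion. No differential equation has to be integrated.

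**Corollary 1.** *Suppose that an analytic model has several parametrizations on a nonempty open set, whose maps $\lambda$ are smooth submersions. Suppose that the vector fields tangent to their level sets, together with their iterated brackets, span all directions. Then $f(v,a)=\sum_{j\le m^*}\varphi_j(v)\theta_j(a)$ on all of $\Omega$.*

Indeed, by (iii) and (iv) these fields annihilate $\lambda^*$, and so do their brackets. Hence $p^*=0$, and the $c_j$ in (7) do not depend on $a$.

### 4.2 Plants in observer form

A realization (3) has to match only the input–output behavior of (2), and it may have more states. Under the following conditions this freedom gives no advantage.

**Theorem 3.** *Let $p^*$, $\lambda^*$ and $\Omega_0$ be those of the model associated with (2). Near each point of $\Omega_0$ there is a realization of order $n$ whose nonlinear parameter is $\lambda^*$.*

*Conversely, consider a realization (3) on a non-null set. Assume either that $\tilde n=n$, or that $n\ge2$ and $\partial F/\partial u\not\equiv0$. Then $\lambda$ determines $\lambda^*$, and $p\ge p^*$.*

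**Remark 1.** Some assumption is needed when $\tilde n>n$. The plant $\dot y=\sqrt{a+y^2}$, $a>0$, has $p^*=1$, because the functions $(a+y^2)^{1/2-k}$ are linearly independent. Yet all its trajectories satisfy $\ddot y=y$.

### 4.3 The nonlinear core

The *observation space* $\mathcal O$ of (4) is the real span of the components of all functions $G_{v_1}\cdots G_{v_k}h_v$, $k\ge0$. We apply Theorem 2 to the model $f(w,x)=w(x)$, $w\in\mathcal O$.

Let $\Omega_1$ consist of the points obtained from $\Omega_0$ by finitely many flows of the fields $G_v$, forward or backward in time. This set is open and invariant, and its complement is null.

**Theorem 4.** *Consider an analytic system (4).*

*(i) The space $\mathcal L$ is invariant: $[G_v,\mathcal L]\subset\mathcal L$ for all $v$.*

*(ii) Each point of $\Omega_1$ has a neighborhood $U$ and an analytic map $(\eta^*,\zeta^*):U\to\mathbb R^{p^*}\times\mathbb R^{m^*}$ that carries solutions in $U$ to solutions of an analytic cascade (5) with the same output. Near points of $\Omega_0$ one can take $\eta^*=\lambda^*$ and $\zeta_j^*\in\mathcal O$. These functions are rational if all $G_v$ and $h_v$ are rational.*

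*(iii) If a cascade (5) reproduces (4) on a non-null set, then $\eta$ determines $\lambda^*$, and $p\ge p^*$. If $p=p^*$, then $m\ge m^*$.*

We call the $\eta^*$-subsystem the *nonlinear core*. If the Lie algebra generated by the $G_v$ has full rank everywhere, then $\Omega_1=\Omega$ by the Chow–Rashevskii theorem, and there are no exceptional states. By (7) and Definition 3, $p^*=0$ exactly when $\mathcal O$ is finite-dimensional. This is the criterion of [9].

## 5. Proof of Theorem 2

The proof has three parts. The first shows that linear directions can be combined. The second builds the parametrization. The third shows that even an irregular parametrization can exploit only these directions.

*Part 1.* If $\mathcal F_i$ is involutive, then $\mathcal F_{i+1}$ is a $K$-subspace, and it is involutive by Theorem 1. Thus (6) is well defined. The dimension can drop at most $N$ times, so $\mathcal F_{N+1}=\mathcal F_N$.

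Let $X\ne0$ be a linear direction. Then

$$\big(X^k+q_{k-1}X^{k-1}+\dots+q_0\big)f=0$$

for some $k\ge1$ and $q_j\in K$. If $X\in\mathcal F_i$, this operator lies in $R(\mathcal F_i)$, and its principal symbol is the $k$th power of $X$. Hence $X\in\mathcal F_{i+1}$. By induction, $\mathcal L\subset\mathcal F_N$.

Conversely, every generator of $\operatorname{Sym}\mathcal F_N$ is nilpotent modulo $J(\mathcal F_N)$. The quotient by this ideal is therefore finite-dimensional. That quotient is the associated graded space of $R(\mathcal F_N)f$, so $R(\mathcal F_N)f$ is finite-dimensional too. It follows that every $X\in\mathcal F_N$ is a linear direction. This proves (i).

The argument is valid over any subfield of a field $K(U)$ that contains the $f_v$ and is closed under differentiation. The outcome does not depend on this choice.

**Lemma 1.** *If $k\subset k'$ are two such fields, then the linear directions over $k'$ form the $k'$-span of the linear directions over $k$.*

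Lemmas 1 and 2 are proved in the Appendix.

*Part 2.* Let $k_0$ be the field generated over $\mathbb R$ by the $f_v$ and their derivatives. By Lemma 1, the echelon basis $X_1,\dots,X_{N-p^*}$ of $\mathcal L$ has entries in $k_0$.

Choose monomials $P_1,\dots,P_{m^*}$ in these fields such that the $P_if$ form a basis of $\mathcal W=R(\mathcal L)f$. Choose $v_1,\dots,v_{m^*}$ such that the matrix $H=(P_if_{v_j})_{ij}$ is invertible, and put

$$c_j=Q_jf,\qquad Q_j=\sum_i(H^{-1})_{ji}P_i. \tag{9}$$

The $c_j$ have entries in $k_0$ and form a basis of $\mathcal W$. The entry of $c_j$ at $v_i$ is $1$ if $i=j$ and $0$ otherwise. Hence every $w\in\mathcal W$ equals $\sum_jw_{v_j}c_j$. Taking $w=f$ gives (7). Taking $w=Xc_i$ with $X\in\mathcal L$ gives $Xc_i=0$.

Conversely, suppose that $X\in K^N$ annihilates all $c_j$. By (7),

$$X^kf=\sum_j(X^kf_{v_j})\,c_j\in\mathcal W\quad\text{for all }k,$$

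so $X\in\mathcal L$. The differentials $dc_j(v,\cdot)$ therefore span the annihilator of $\mathcal L$, which has dimension $p^*$. Let $\lambda^*$ consist of $p^*$ entries whose differentials form a basis of it.

Let $\delta$ be the product of the denominators of the $X_i$, a numerator of $\det H$, and a numerator of a nonzero maximal minor of $d\lambda^*$. On $\Omega_0$ all $c_j(v,\cdot)$ are analytic, $\lambda^*$ is a submersion, and the $X_i$ span $\ker d\lambda^*$. Complete $\lambda^*$ to local coordinates. On a coordinate box, every $c_j(v,\cdot)$ depends on $\lambda^*$ alone. This proves (ii).

*Part 3.* Fix $m$, and let $\ell$ be the maximum of $m$ and the orders of the $P_i$. Call an analytic map $g:U\to\mathbb R^s$, with $U\subset\Omega$ open and connected, *faithful* if every operator of order at most $\ell$ over $K(U)$ that annihilates $g$ also annihilates $f$.

Equivalently, every row $(\partial^\alpha f_v)_{|\alpha|\le\ell}$ lies in the span of the corresponding rows for the components of $g$. Faithfulness therefore persists on connected open subsets. Since the rows have finite length, there is a finite set $\mathcal V_m\subset\mathcal V$ for which $(f_v)_{v\in\mathcal V_m}$ is faithful.

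**Lemma 2.** *Let $g$ be faithful, let $S\subset U$, and let $\lambda:S\to\Lambda\subset\mathbb R^p$ and $\Phi:\Lambda\to\mathbb R^{s\times m}$ satisfy $g(a)\in\operatorname{range}\Phi(\lambda(a))$ on $S$.*

*(a) The map $\lambda$ determines $\lambda^*$.*

*(b) If $\Phi$ is locally Lipschitz and $S$ is non-null, then $p\ge p^*$.*

*(c) If moreover $p=p^*$, then $P_ig(a)\in\operatorname{range}\Phi(\lambda(a))$ for all $i$ and almost every $a\in S$, and $m\ge m^*$.*

Apply the lemma with $g=(f_v)_{v\in\mathcal V'}$ and $\Phi=(\varphi_j(v,\cdot))_{v\in\mathcal V',\,j\le m}$, for any finite $\mathcal V'\supset\mathcal V_m$. This gives all of (iii) except (8).

To prove (8), consider the matrix with rows $(\varphi(v,\lambda),c(v,a))$, $v\in\mathcal V'$. For each $r$, it has rank at least $r$ on a relatively open subset of $\Lambda\times\Omega_0$. By the Lindelöf property, there is a countable family of finite sets $\mathcal V'\supset\mathcal V_m$ such that, at every $(\lambda,a)$, one of them gives the rank $\dim(W(\lambda)+W^*(a))$.

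For almost every $a\in S$, assertion (c) holds for all these sets at once. By (9), the rank at $(\lambda(a),a)$ is then at most $\dim W(\lambda(a))$. This is (8).

For (iv), work on the open dense subset of $S\cap\Omega_0$ where $d\lambda$ has locally constant rank. Suppose that some $d\lambda_i^*$ is not in the span of the components of $d\lambda$ at a point of this set. The rank theorem gives local $C^1$ coordinates in which $\lambda_i^*$ is one coordinate and $\lambda$ depends only on the others. By Fubini's theorem, almost every line in the $\lambda_i^*$-direction meets the null set of Definition 2 in a set of zero length. On the rest of such a line, $\lambda$ is constant while $\lambda_i^*$ takes uncountably many values. This contradiction proves (iv). $\square$

## 6. Discussion and generalization

### 6.1 Nonlinear processing of the data

One might hope to shrink the search by replacing the linear estimator with a nonlinear filter. This is impossible if the filter is continuous and must retain the least-squares cost.

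**Corollary 2.** *Let $f$ be an analytic model, and let $\lambda:S\to\mathbb R^p$ be $C^1$ on a nonempty open set. Suppose that there is $q$ with the following property. For every level set of $\lambda$ and every finite list $v_1,\dots,v_r$, there is a continuous map $\sigma:\mathbb R^r\to\mathbb R^q$ whose value $\sigma(y)$ fixes the function*

$$a\mapsto\sum_{i=1}^r\big(y_i-f(v_i,a)\big)^2$$

*on that level set. Then $\lambda^*$ is locally a function of $\lambda$ on an open dense subset of $S$, and $p\ge p^*$.*

*Proof.* Let $E\subset\mathbb R^r$ be spanned by the vectors $(f(v_i,a))_i$, with $a$ in the level set. If $\dim E>q$, the Borsuk–Ulam theorem gives a unit vector $y\in E$ with $\sigma(y)=\sigma(-y)$. Equality of the two costs makes $y$ orthogonal to $E$, which is absurd.

So $f$ spans at most $q$ dimensions on each level set. Lemma 2(a), which needs no regularity of $\Phi$, shows that $\lambda$ determines $\lambda^*$. Theorem 2(iv) completes the proof. $\square$

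The bound is attained locally by $\lambda^*$, with the statistics $\sum_i y_i^2$ and $\sum_i y_i\varphi_j^*(v_i,\lambda^*)$.

### 6.2 Search along a curve

The observer of [1] moves its trial value along a fixed Lipschitz curve. Restricting the regressors to this curve gives a parametrization with $p=1$, valid on the set of plants that some trial value fits exactly for all $v$.

If $p^*\ge2$, this set is null, whichever parametrization and curve are chosen. If $p^*=1$, sweeping an interval of $\lambda^*$ meets an exact model for every plant in a coordinate box. Thus $p^*$ decides when such a search must accept approximate fits.

### 6.3 Regularity of the regressors

The proof of Lemma 2(b) uses only the bound $\dim_H\Phi(\Lambda)\le p$. For regressors that are Hölder continuous with exponent $\alpha$, it gives $p\ge\alpha p^*$. With continuity alone the problem degenerates, since a space-filling curve replaces any cube of nonlinear parameters by an interval.

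## 7. Examples

Lower bounds on $p^*$ are often easy to obtain. In a coordinate box, $f$ spans a finite-dimensional space on each level set of $\lambda^*$. A finite-dimensional space of meromorphic functions has its poles in a fixed discrete set. A finite-dimensional space of exponential sums involves finitely many exponents. Hence poles and exponents that vary continuously with $a$ are locally functions of $\lambda^*$.

**Two models from [1, Table 1].** The reactor has

$$F=\theta_1+\theta_2y+\theta_3\,y\,e^{\lambda/T},$$

where the temperature $T$ is an input. The exponent gives $p^*=1$.

In observer coordinates, both components of the cell model are combinations of $y$ and $\tanh(\lambda y)$. The poles give $p^*=1$. Thus the choices of $\lambda$ made in [1] are optimal. If the cell is also driven by an applied current, Theorem 3 shows that no realization (3), of any order, is linear in all its parameters.

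**The recursion is needed.** Let $f(v,a)=\exp(a_1v+a_2v^2)$, $v\in\mathbb R$. Its annihilator is generated by $\partial_1^2-\partial_2$, so $\mathcal F_1=K\partial_1$. However, the functions $\partial_1^kf=v^kf$ are independent. Therefore $\mathcal F_2=0$ and $p^*=2$.

**An ion channel.** With the voltage $v$ as input, consider

$$\dot x=a_3(s-x),\qquad s=\frac1{1+e^{-a_1v-a_2}},\qquad y=a_4x^3(v-a_5),$$

where $a_1,a_3,a_4>0$. There are six unknowns, including $x$. A cascade is given by $\eta=(a_1,a_2,a_3)$ and the linear states $a_4x^j$ and $a_4a_5x^j$, $0\le j\le3$.

The response to a constant voltage is

$$a_4(v-a_5)\big(s+(x-s)e^{-a_3t}\big)^3.$$

On a small piece of a level set of $\eta^*$, these functions of $(t,v)$ span a finite-dimensional space, by Theorem 4(ii) and analytic continuation. Their exponents fix $a_3$. The poles in $v$ of their limits as $t\to\infty$ fix $a_1$ and $a_2$. So the core consists of the three kinetic parameters. The gating state is not part of it, although it enters the output nonlinearly.

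**A moving core.** The system $\dot x_1=v-x_1^3$, $\dot x_2=x_1$, $y=\sin x_2$ has a cascade with $\eta=x_1$ and $\zeta=(\sin x_2,\cos x_2)$. For $v=0$, the $k$th derivative of $y$ has degree $2k-1$ in $x_1$. Hence $\mathcal O$ is infinite-dimensional and $p^*=1$.

## 8. Conclusion

For an analytic model, and away from a proper analytic subset, the division into linear and nonlinear unknowns is intrinsic. The linear directions form one involutive distribution, and its first integrals are the nonlinear parameters. Under the conditions of Theorem 3, this answers the question of [1] with respect to the dimension of the search. For dynamical systems the distribution is invariant, which yields the nonlinear core.

Several points remain open. Each ideal in (6) is finitely generated, but we have no a priori bound on the degrees of its generators, so (6) is not yet a decision procedure. Theorem 3 does not cover higher-order realizations of first-order or input-free plants, nor nonlinear transformations of the output. Finally, the excitation conditions that an observer needs for convergence must still be checked separately.

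## References

[1] I. Y. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen. Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. *Automatica* 49, 2013. arXiv:0903.2361.

[2] G. Bastin, M. Gevers. Stable adaptive observers for nonlinear time-varying systems. *IEEE Trans. Automat. Control* 33, 1988.

[3] R. Marino, P. Tomei. Global adaptive observers for nonlinear systems via filtered transformations. *IEEE Trans. Automat. Control* 37, 1992.

[4] G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.

[5] T. Schön, F. Gustafsson, P.-J. Nordlund. Marginalized particle filters for mixed linear/nonlinear state-space models. *IEEE Trans. Signal Process.* 53, 2005.

[6] M. S. Chong, D. Nešić, R. Postoyan, L. Kuhlmann. Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. *IEEE Trans. Automat. Control* 60, 2015.

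[7] A. J. Krener, A. Isidori. Linearization by output injection and nonlinear observers. *Systems Control Lett.* 3, 1983.

[8] P. Jouan. Immersion of nonlinear systems into linear systems modulo output injection. *SIAM J. Control Optim.* 41, 2003.

[9] M. Fliess, I. Kupka. A finiteness criterion for nonlinear input–output differential systems. *SIAM J. Control Optim.* 21, 1983.

[10] R. Marino. On the largest feedback linearizable subsystem. *Systems Control Lett.* 6, 1986.

[11] L. Ljung, T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30, 1994.

[12] B. Yi, L. Fang, R. Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.

[13] O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.* 103, 1981.

[14] S. L. Fernando. Lie algebra modules with finite-dimensional weight spaces, I. *Trans. Amer. Math. Soc.* 322, 1990.

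[15] G. Antonelli, E. Le Donne. Polynomial and horizontally polynomial functions on Lie groups. *Ann. Mat. Pura Appl.* 201, 2022.

[16] A. D. Smith. Degeneracy of the characteristic variety. arXiv:1410.6947, 2014.

[17] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.* 5, 1996.

[18] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

## Appendix

### Proof of Lemma 1

Let $\mathcal F$ be involutive over $k$, and let $\mathcal F'$ be its $k'$-span. The two spaces have the same echelon basis.

The operators of bounded order that annihilate $f$ are the solutions of a linear system with finitely many unknowns and with coefficients in $k$. Its solutions over $k'$ are spanned by its solutions over $k$. Hence $J(\mathcal F')=k'\otimes_kJ(\mathcal F)$.

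In characteristic zero, a reduced algebra remains reduced under every extension of the ground field. Therefore

$$\sqrt{J(\mathcal F')}=k'\otimes_k\sqrt{J(\mathcal F)}.$$

Taking parts of degree one shows that each step of (6) commutes with the extension. The lemma follows from Part 1. $\square$

### Proof of Lemma 2

*Cells.* Consider

$$Z=\{(B,a)\in\mathbb R^{s\times m}\times(U\cap\Omega_0):\ g(a)\in\operatorname{range}B\}.$$

Its part where $\operatorname{rank}B=r$ is the zero set of the minors of order $r+1$ of $(B\ \ g(a))$, within the open set $\operatorname{rank}B\ge r$. Such a zero set is a countable union of connected analytic submanifolds [18].

On a connected analytic manifold, an analytic map has constant rank outside a proper analytic subset. By induction on dimension, we may assume that both projections, to $B$ and to $a$, have constant rank on each submanifold.

The rank theorem now covers $Z$ by countably many *cells*. A cell is an analytic embedding

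$$(\sigma,t)\mapsto\big(B(\sigma),a(\sigma,t)\big)\in Z,\qquad \sigma\in(0,1)^d,\quad t\in(0,1)^k,$$

in which $B(\cdot)$ is bi-Lipschitz and $a(\cdot,\cdot)$ has constant rank. For fixed $\sigma$, the map $t\mapsto a(\sigma,t)$ is an immersion.

Call a cell *full* if $a(\cdot,\cdot)$ has rank $N$. The projections of the other cells, together with $U\setminus\Omega_0$, form a null set $\mathcal N$.

*On a full cell, $\lambda^*(a(\sigma,t))$ does not depend on $t$.* Fix a point of the cell and an index $i$. Since $\partial a/\partial t_i\ne0$, we can choose $N-1$ further coordinates such that, with the rest frozen, $a(\cdot,\cdot)$ is a local diffeomorphism onto a connected open set $U'$. It carries $\partial/\partial t_i$ to an analytic field $X$ on $U'$.

Along each integral curve of $X$, the map $g$ stays in the range of a fixed matrix with $m$ columns. Hence $g,Xg,\dots,X^mg$ are dependent at every point of $U'$, and therefore over $K(U')$. By faithfulness, the same relation holds for $f$. Lemma 1 places $X$ in the $K(U')$-span of $\mathcal L$, so $X\lambda^*=0$.

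This proves the claim. Since $\lambda^*$ is a submersion, every full cell satisfies

$$k\le N-p^*. \tag{10}$$

*Assertion (a).* For $a\in S\setminus\mathcal N$, the point $(\Phi(\lambda(a)),a)$ lies in a full cell. In that cell the value of $\lambda(a)$ fixes $\sigma$, and hence $\lambda^*(a)$. There are countably many cells.

*Assertion (b).* For a full cell, let $E=\{\sigma:B(\sigma)\in\Phi(\Lambda)\}$. Then $\dim_HE\le p$. The points of $S$ accounted for by this cell lie in $a(E\times(0,1)^k)$, which has Hausdorff dimension at most $p+k$. Cells with $p+k<N$ therefore account for a null set. Since $S$ is non-null, some full cell has $p+k\ge N$, and (10) gives $p\ge p^*$.

*Assertion (c).* If $p=p^*$, almost every $a\in S$ is accounted for by a full cell with $k=N-p^*$. Then $t\mapsto a(\sigma,t)$ covers a neighborhood of $a$ in its level set of $\lambda^*$. On this neighborhood $g$ takes values in $\operatorname{range}\Phi(\lambda(a))$, and so do its tangential derivatives $P_ig$.

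The $P_if$ are independent over $K(U)$, because $\det H\ne0$. By faithfulness, so are the $P_ig$. They are therefore independent at almost every point, and $m\ge m^*$. $\square$

### Proof of Theorem 3

Existence follows from (7) and (9), since $Q_jF$ is analytic in $(y,u,a)$ for $a\in\Omega_0$.

For the converse, fix $a\in S$. Under the second assumption, discard the null set of parameters for which $F(\cdot,\cdot,a)$ does not depend on $u$.

The variables $y,\dot y,\dots,y^{(n-1)},u,\dot u,\dots$ are free coordinates on the jets of trajectories of (2). Let $\mathcal A$ be the ring of smooth functions of finitely many of them, and let $D$ be the time derivative along (2). Eliminating the states from (2), and from (3) by the Cayley–Hamilton theorem, gives two identities in $\mathcal A$:

$$\sum_{j=0}^nD^j\alpha_j(y,u)=0,\qquad \sum_{j=0}^{\tilde n}D^j\beta_j(y,u)=0. \tag{11}$$

Here $\alpha_n=\beta_{\tilde n}=y$ and $\alpha_{n-i}=-F_i$. Each $\beta_j$ is a real linear combination of $y$ and the entries of $\Psi(\cdot,\cdot,\lambda(a))$.

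Taking differentials in (11), we obtain

$$P\,dy+\sum_lB_l\,du_l=0,\qquad \tilde P\,dy+\sum_l\tilde B_l\,du_l=0,$$

where $P=\sum_jD^j\circ\partial_y\alpha_j$ and $B_l=\sum_jD^j\circ\partial_{u_l}\alpha_j$. The operators $\tilde P,\tilde B_l$ are formed in the same way from the $\beta_j$.

The operator $P$ is monic of order $n$. Divide in $\mathcal A[D]$ to get $\tilde P=MP+P_0$, with $P_0$ of order less than $n$. Then

$$P_0\,dy+\sum_l(\tilde B_l-MB_l)\,du_l=0.$$

The differentials of the free coordinates are independent, so

$$\tilde P=MP,\qquad \tilde B_l=MB_l. \tag{12}$$

In particular $\tilde n\ge n$, and $M$ is monic of order $\tilde n-n$.

We claim that $M$ has constant coefficients. This is clear if $\tilde n=n$, so consider the second assumption. Write operators with their coefficients on the right, as in $M=\sum_jD^j\circ\mu_j$. Call a function *static* if it depends on $(y,u)$ only, and an operator static if its right coefficients are static.

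Suppose that $\mu_i$ is the nonconstant coefficient of highest index, and put $M'=\sum_{j\le i}D^j\circ\mu_j$. Left multiplication by a constant-coefficient operator preserves static operators. So $M'P$ and all $M'B_l$ are static, by (12).

For any static $T=\sum_{j\le r}D^j\circ\tau_j$, the two leading right coefficients of $M'T$ are

$$\mu_i\tau_r\qquad\text{and}\qquad(\mu_{i-1}-r\dot\mu_i)\tau_r+\mu_i\tau_{r-1},$$

where coefficients of negative index are zero. Taking $T=P$ shows that $\mu_i$ and $\mu_{i-1}-n\dot\mu_i$ are static. Now take a nonzero $T=B_l$, of order $r\le n-1$. Then $(\mu_{i-1}-r\dot\mu_i)\tau_r$ is static. By subtraction, so is

$$\tau_r\dot\mu_i=\tau_r\big(\dot y\,\partial_y\mu_i+\dot u\cdot\partial_u\mu_i\big).$$

Since $n\ge2$, both $\dot y$ and $\dot u$ are free coordinates. Hence $\tau_r\,d\mu_i=0$. The analytic function $\tau_r$ is nonzero on a dense subset of the connected set $\mathcal D$, so $\mu_i$ is constant. This contradiction proves the claim.

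Now (12) reads

$$\sum_js^jd\beta_j=M(s)\sum_js^jd\alpha_j,$$

with $M(s)$ a monic real polynomial. Comparing coefficients from the top expresses each $d\alpha_j$ as a real linear combination of the $d\beta_i$. Thus each $F_i(\cdot,\cdot,a)$ lies in the span of $1$, $y$ and the entries of $\Psi(\cdot,\cdot,\lambda(a))$. This is a parametrization (1) with the same $\lambda$, and Theorem 2(iii) applies. $\square$

### Proof of Theorem 4

*Assertion (i).* We show by induction that $[G_v,\mathcal F_i]\subset\mathcal F_i$. This is trivial for $i=0$. If it holds for $i$, then $P\mapsto[G_v,P]$ is a derivation of $R(\mathcal F_i)$ that does not raise the order. It preserves the annihilator of $\mathcal O$, because $G_v\mathcal O\subset\mathcal O$.

The induced derivation of $\operatorname{Sym}\mathcal F_i$ therefore preserves $J(\mathcal F_i)$. In characteristic zero, a derivation that preserves an ideal also preserves its radical. Hence it preserves $\mathcal F_{i+1}$.

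*Assertion (ii).* Let $I\subset R(K^N)$ be the annihilator of $\mathcal O$. Call a locally defined analytic function an *observable* if it is annihilated by $I$, and an *integral* if it is annihilated by $\mathcal L$. Each $G_v$ preserves observables, because $IG_v\subset I$. It preserves integrals by (i).

Put $\eta^*=\lambda^*$, and let $\zeta_j^*\in\mathcal O$ be the functions $f_{v_j}$ in (7). By (7) and (9), the operators $1-\sum_j\zeta_j^*Q_j$ and $XQ_j$, $X\in\mathcal L$, belong to $I$. On a coordinate box $U\subset\Omega_0$ we therefore have the following property.

> **(P)** Every integral on $U$ is an analytic function of $\eta^*$. Every observable on $U$ is a linear combination of the $\zeta_j^*$ whose coefficients are analytic functions of $\eta^*$.

Applying (P) to the integrals $G_v\eta_i^*$ and to the observables $G_v\zeta_j^*$ and $h_v$ gives the cascade. Rationality follows from Theorem 2(ii).

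To reach all of $\Omega_1$, let $\phi_t$ be the flow of some $G_v$, and let $w$ be an observable near $\phi_T(x_0)$. Take $P\in I$ and clear its denominators. The function

$$(t,x)\mapsto P(w\circ\phi_{T-t})(x)$$

is analytic near the arc $\{(t,\phi_t(x_0))\}$, where $t$ runs from $0$ to $T$. Its $t$-derivatives at $t=T$ are $\pm PG_v^kw=0$. It therefore vanishes near the whole arc, and $w\circ\phi_T$ is an observable near $x_0$. The same argument applies to integrals.

Thus a composition $\phi$ of flows preserves both classes, and so does its inverse. For a small box $U$, property (P) passes to $\phi(U)$ with the functions $\eta^*\circ\phi^{-1}$ and $\zeta^*\circ\phi^{-1}$. The cascade follows as before.

*Assertion (iii).* Let the cascade reproduce (4) on $S$, and let $m=\dim\zeta$. Choose finitely many functions $G_{v_1}\cdots G_{v_k}h_v$ that form a faithful map. Each is the derivative $\partial_{t_1}\cdots\partial_{t_k}$, at $t=0$, of the reading in the experiment with those input values.

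Consider a ball $U\subset\Omega$ with rational center and radius, and a rational $\tau>0$, such that these experiments are defined on $U$ for all $t_i\in[0,\tau]$. An operator that annihilates all their readings annihilates the chosen derivatives. Since the operators of order at most $\ell$ form a finite-dimensional space, finitely many readings form a faithful map $g$ on $U$.

The corresponding readings of the cascade have the form $\Phi(\eta)\zeta$. The matrix $\Phi$ is locally Lipschitz on the open set of $\eta$ for which they are defined. Let $S_{U,\tau}$ consist of those $x\in S\cap U$ at which the two systems agree, for the chosen input values and all $t_i\in[0,\tau]$. On this set $g(x)\in\operatorname{range}\Phi(\eta(x))$.

Countably many sets $S_{U,\tau}$ cover $S$. Lemma 2(a), applied to each of them, shows that $\eta$ determines $\lambda^*$. At least one of them is non-null, and Lemma 2(b) and (c) then give the bounds on $p$ and $m$. $\square$
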